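\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{claim}{Claim}

\newcommand{\mg}{\mathcal G}
\newcommand{\me}{\mathcal E}
\newcommand{\mv}{\mathcal V}
\newcommand{\mb}{\mathcal B}
\newcommand{\mt}{\mathcal T}
\newcommand{\smin}{\setminus}

\begin{document}

\title{Belief propagation for networks with short loops:\\ A simple proof that the NIB-method is exact and optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The NIB-method is a generalized belief propagation (BP) scheme introduced by Hack. His main result concerns networks with only short loops: there, the method is exact, it is faster than the KCN-method unless the network is a single neighborhoods intersection, and it has minimal time complexity among exact single variable BP algorithms. We give a short, self-contained proof of this result. We first show that the neighborhood of a node consists of whatever no other node can cut off from it. The equivalence class condition and the tree structure behind the method then follow in a few lines. For optimality, we choose factors whose symmetry keeps every message uniform, so that a region can only detect a correlation carried by a path that it contains. Lastly, we show that optimality persists if only the marginals, or only the partition function, are required to be exact.
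\end{abstract}

\maketitle

\section{Introduction}

Many problems in statistical physics and coding ask for the marginals or the partition function of a distribution that factorizes over the edges of a \textbf{network}. On trees, BP computes these quantities exactly and cheaply \cite{pearl,mezard}. Loops spoil its exactness, and generalized BP \cite{yedidia,welling} responds by summing exactly over larger regions. Since the cost of such a sum is exponential in the size of the region, one wants to know how small the regions can be.

The \textbf{KCN-method} \cite{cantwell,kirkley} uses one region $N_i$ per node, which collects the short loops through $i$. Hack \cite{hack} observed that the intersections $N_i\cap N_j$ suffice, and called the resulting scheme the \textbf{NIB-method}. For networks with only short loops, he showed that it is exact, determined when it is faster than the KCN-method, and showed that it is optimal among exact algorithms whose messages depend on one variable. He later carried the method over to percolation and matrix spectra \cite{hack2}. Yang, Wang and Lan \cite{yang} have proved exactness and finite convergence for a factor graph version of the KCN-method, by a layered expansion in neighborhoods.

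The only proof of Hack's result that we know is the original one, which has two demanding steps. The first is the equivalence class condition, obtained in \cite[Appendix D]{hack} by splicing three cycles and a path, with a case distinction. The second is optimality, argued in \cite[Appendix F]{hack} by following two sequences of regions through an arbitrary competing algorithm. We replace the first step by a \textbf{separation criterion}, which also yields the tree property that \cite{hack} states without proof. We replace the second by a choice of factors for which the messages carry no information, so that there is nothing to follow.

Several of our ingredients are known. The neighborhoods intersections turn out to be the blocks (biconnected components) of the network. The separation criterion is a form of Whitney's description of blocks \cite{whitney,diestel}, and we prove it by the usual step of attaching a path to a cycle. Blocks are used in \cite[Remark 1]{yang} to speed up the construction of neighborhoods, and the splitting of regions along separators is studied in \cite{welling}. Once the tree is available, our derivation of the inference equations is the standard one \cite{mezard,hack}. Lastly, factors that either impose equality or are constant also serve as test cases in a recent study of exactness in BP \cite{geometry}. The proofs below do not invoke any result from these works.

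\subsection{Outline}

Section \ref{sec:networks} fixes the notation, and Section \ref{sec:svbp} describes the algorithms under comparison and their cost. Section \ref{sec:kcn} recalls the KCN-method. In Section \ref{sec:nib}, we state the separation criterion (Claim \ref{cl:sep}) and the four parts of Hack's result (Claims \ref{cl:classes}--\ref{cl:opt}). They are proved in Appendices \ref{app:classes}--\ref{app:compare}. Appendix \ref{app:weaker}, on which nothing else depends, treats weaker notions of exactness.

\section{Networks}
\label{sec:networks}

Let $\mg=(\mv,\me)$ be a finite, simple, connected graph with at least one edge. Each node $i$ carries a variable $x_i$ in a finite set $X$ with $|X|\geq 2$, and each edge $e=(i,j)$ carries a \textbf{factor} $f_e(x_i,x_j)\geq 0$. Paths and cycles do not repeat nodes.

A \textbf{region} is a subgraph $R\subseteq\mg$. We write $|R|$ for its number of nodes, $x_R$ for its variables, and $F_R\equiv\prod_{e\in R}f_e$. The distribution of interest is
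\begin{equation*}
p(x)=\frac{F_\mg(x)}{Z},\qquad Z\equiv\sum_x F_\mg(x),
\end{equation*}
where the \textbf{partition function} $Z$ is assumed positive. Besides $Z$, we wish to infer the \textbf{marginals} $p_i$, the \textbf{internal energy} $U$ and the \textbf{entropy} $S$,
\begin{equation*}
U\equiv-\sum_{e\in\me}\langle\log f_e\rangle_p,\qquad S\equiv H(p)\equiv-\langle\log p\rangle_p .
\end{equation*}
Averages omit the configurations of probability zero. We denote by $\delta$ the factor that equals $1$ if its two arguments agree and $0$ otherwise.

\section{Single variable BP algorithms}
\label{sec:svbp}

A \textbf{single variable BP} (\textbf{SVBP}) algorithm on $\mg$ has finitely many messages $m_\kappa:X\to\mathbb R_{\geq0}$. Each comes with a region $M_\kappa$, an output node $o(\kappa)\in M_\kappa$, and a list $I(\kappa)$ of input messages whose output nodes lie in $M_\kappa$. The messages start uniform and evolve by
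\begin{equation}
\label{eq:svbp}
m_\kappa^{(t+1)}\propto\sum_{x_{M_\kappa\smin o(\kappa)}}F_{M_\kappa}\prod_{\lambda\in I(\kappa)}m_\lambda^{(t)}(x_{o(\lambda)}),
\end{equation}
normalized to sum to one. Normalization is always possible: if $p(x)>0$, then $m^{(t)}_\kappa(x_{o(\kappa)})>0$ by induction on $t$. This is the class of \cite[Appendix F]{hack}, enlarged by dropping two conditions on the input lists.

A \textbf{belief} on a region $R$ is a distribution $b_R(x_R)$ proportional to $F_R$ times a product of messages at nodes of $R$. The definition in \cite{hack} leaves the inference stage implicit, and we need to specify only one part of it. As in each of the methods considered there, $U$ is inferred by averaging every $-\log f_e$ under a belief on a region that contains $e$, or by a convex combination of such averages. We put no restriction on how the other quantities are inferred.

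An algorithm is \textbf{exact} if it infers the marginals, $U$, $S$ and $Z$ correctly for every choice of factors on $\mg$. Its regions and equations are fixed before the factors are chosen. (For particular factors, such as constant ones, even standard BP is correct on every graph.)

As in \cite{hack}, sums are evaluated term by term and the cost is measured by the largest one. The \textbf{time complexity} is thus $|X|^w$, where $w$ is the largest size of a region used in an update or in inference.

\section{The KCN-method}
\label{sec:kcn}

Given a \textbf{loop bound} $r\geq0$, the \textbf{primary neighborhood} $N_i$ is the region formed by the edges at $i$ and by the paths of length at most $r$ that avoid $i$ and join two of its neighbors. The bound is \textbf{fulfilled} if, for all $i$, every cycle through $i$ lies in $N_i$. In other words,
\begin{equation}
\label{eq:Ni}
N_i=\bigcup\,\{\text{edges at } i\text{ and cycles through } i\}.
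\end{equation}
We assume this from now on. We do not need $r$ to be the smallest fulfilled bound. Note that, by \eqref{eq:Ni}, $j\in N_i$ if and only if $i\in N_j$.

For a node $j\in N_i\smin\{i\}$, let $N_{i\smin j}$ be the region formed by $i$ and the edges of $N_i$ that are not in $N_j$. The KCN-method is the SVBP algorithm with updates
\begin{equation}
\label{eq:kcn}
m^{(t+1)}_{i\to j}(x_i)\propto\sum_{x_{N_{i\smin j}\smin i}}F_{N_{i\smin j}}\prod_{k\in N_{i\smin j}\smin\{i\}}m^{(t)}_{k\to i}(x_k).
\end{equation}
Its inference equations sum over the primary neighborhoods \cite{kirkley}, so its time complexity is $|X|^{\max_i|N_i|}$.

\section{The NIB-method under a fulfilled loop bound}
\label{sec:nib}

\subsection{Separation and the neighborhoods intersections}

An \textbf{element} of $\mg$ is a node or an edge. Given a node $v$ and elements $z,z'\neq v$, we write $z\sim_v z'$ if one can go from $z$ to $z'$ by steps between an edge and one of its endpoints without visiting $v$. This is an equivalence relation on the elements other than $v$.

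\begin{claim}[The separation criterion]
\label{cl:sep}
An element $z$ belongs to $N_i$ if and only if $z\sim_v i$ for every node $v\notin\{i,z\}$.
\end{claim}

The \textbf{neighborhoods intersections} are the regions $N_{i\cap j}\equiv N_i\cap N_j$, where $j\neq i$ is a node of $N_i$. We call the distinct regions of this form \textbf{classes} and denote their set by $\mb$. The \textbf{incidence graph} $\mt$ has vertex set $\mv\cup\mb$ and links $i$ to $B$ whenever $i\in B$.

\begin{claim}[Structure of the classes]
\label{cl:classes}
The following hold:
\begin{itemize}
\item[(a)] If $k\neq q$ are nodes of a class $B$, then $B=N_{k\cap q}$.
\item[(b)] Every edge lies in exactly one class, and $N_i$ is the union of the classes that contain $i$.
\item[(c)] Every class is connected, and $\mt$ is a tree.
\end{itemize}
\end{claim}

We prove Claims \ref{cl:sep} and \ref{cl:classes} in Appendix \ref{app:classes}. Part (a) is the \textbf{equivalence class condition} \cite[Claim 2]{hack}, and (c) is the hypertree property used there.

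\subsection{Messages and inference}

The NIB-method has one message for each class $B$ and node $i\in B$, with updates
\begin{equation}
\label{eq:nib}
\begin{split}
m^{(t+1)}_{B\to i}(x_i)&\propto\sum_{x_{B\smin i}}F_B\prod_{k\in B\smin\{i\}}\mu^{(t)}_{k\to B}(x_k),\\
\mu^{(t)}_{k\to B}&\equiv\prod_{B'\ni k,\;B'\neq B}m^{(t)}_{B'\to k}.
\end{split}
\end{equation}
Let $d_i$ be the number of classes that contain $i$, and let $p_B$ be the marginal of $p$ on $x_B$.

\begin{claim}[Exactness]
\label{cl:exact}
The messages \eqref{eq:nib} converge after finitely many steps. In terms of their limits, and with normalization constants $Z_i$ and $Z_B$,
\begin{gather}
p_i=\frac1{Z_i}\prod_{B\ni i}m_{B\to i},\quad
p_B=\frac{F_B}{Z_B}\prod_{k\in B}\mu_{k\to B},\label{eq:marg}\\
U=-\sum_{B\in\mb}\sum_{e\in B}\langle\log f_e\rangle_{p_B},\label{eq:U}\\
Z=\prod_{B\in\mb}Z_B\prod_{i\in\mv}Z_i^{1-d_i},\label{eq:Z}\\
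S=\sum_{B\in\mb}H(p_B)+\sum_{i\in\mv}(1-d_i)H(p_i).\label{eq:S}
\end{gather}
\end{claim}

These are the equations of \cite[Appendix E]{hack}, and we derive them in Appendix \ref{app:exact}. They make the NIB-method an exact SVBP algorithm with time complexity $|X|^{\max_B|B|}$.

\subsection{Comparison with other algorithms}

\begin{claim}[NIB vs.\ KCN]
\label{cl:kcn}
The NIB-method has a smaller time complexity than the KCN-method if and only if $\mg$ is not itself a class.
\end{claim}

\begin{claim}[Optimality]
\label{cl:opt}
For every class $B$, every exact SVBP algorithm uses a region that contains all the nodes of $B$. Hence, the NIB-method has minimal time complexity among these algorithms.
\end{claim}

These statements give \cite[Claims 3 and 4]{hack}. We prove both in Appendix \ref{app:compare}.

The proof of Claim \ref{cl:opt} only uses the internal energy. One may wonder whether an algorithm that does not infer $U$ could be cheaper. The next claim, proved in Appendix \ref{app:weaker}, rules this out for the two most common targets.

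\begin{claim}[Optimality under weaker exactness]
\label{cl:weaker}
The conclusion of Claim \ref{cl:opt} also holds for an SVBP algorithm that, for every choice of factors, does one of the following:
\begin{itemize}
\item[(a)] It obtains each $p_i$ as the limit, for $t\to\infty$, of a normalized product $\prod_\kappa(m^{(t)}_\kappa)^{c_\kappa}$ of some of its messages with output $i$, with fixed exponents $c_\kappa>0$.
\item[(b)] It obtains $\log Z$ as a finite sum of terms, each an arbitrary function of the messages and of the factors in one region.
\end{itemize}
\end{claim}

Case (a) includes marginals computed from beliefs, since the marginal of a belief at a node has the form \eqref{eq:svbp} and can be listed as one more message.

\section{Conclusion}

Under a fulfilled loop bound, the properties of the NIB-method come from two observations:
\begin{itemize}
\item Membership in $N_i$ is decided by deleting one node at a time. This arranges the classes in a tree, which gives exactness and the comparison with the KCN-method.
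\item Single variable messages are uniform when the factors treat all states alike. A correlation between neighbors must then be computed inside a region, which gives optimality.
\end{itemize}

As in \cite{hack}, optimality is relative to the SVBP class and to term-by-term summation. The junction tree algorithm \cite{lauritzen}, whose messages may depend on several variables, solves a cycle of any length with regions of three nodes. We have also not addressed unfulfilled loop bounds, for which the NIB-method is approximate. It would be interesting to know whether symmetric factors give useful lower bounds on the error in that regime.

\appendix

\section{Structure of the neighborhoods}
\label{app:classes}

\subsection{Proof of Claim \ref{cl:sep}}

If we delete a node $v\neq i$ from an edge at $i$ or from a cycle through $i$, the remaining elements stay linked to $i$. By \eqref{eq:Ni}, the condition is therefore necessary.

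Conversely, let $z$ satisfy the condition, and take a path from $i$ whose last node or last edge is $z$. Suppose that it has a first edge $(u,w)$ outside $N_i$, traversed from $u$ to $w$. Then $u\in N_i$ and $u\notin\{i,z\}$, so some edge or cycle $C\subseteq N_i$ contains both $i$ and $u$. The rest of the path and the condition give $w\sim_u z\sim_u i$. Hence, there is a path from $w$ to $i$ that avoids $u$. Stop it at its first node $y$ on $C$. Together with $(u,w)$ and an arc of $C$ from $y$ to $u$ that contains $i$, it forms a cycle through $i$. Thus $(u,w)\in N_i$, a contradiction. \qed

\subsection{Proof of Claim \ref{cl:classes}}

(a) For nodes $i\neq j$, we have
\begin{equation}
\label{eq:two}
i,j\in N_k\quad\Longrightarrow\quad N_i\cap N_j\subseteq N_k .
\end{equation}
Indeed, take $z\in N_i\cap N_j$ and $v\notin\{k,z\}$. One of $i,j$, say $i$, differs from $v$, and Claim \ref{cl:sep} gives $z\sim_v i\sim_v k$. Hence $z\in N_k$.

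Now let $k\neq q$ be nodes of $B=N_i\cap N_j$. By symmetry, $i,j\in N_k\cap N_q$. So \eqref{eq:two} shows that each of these two intersections contains the other.

(b) An edge $(k,q)$ lies in $N_{k\cap q}$ and, by (a), in no other class. Again by (a), a class that contains $i$ has the form $N_{i\cap q}\subseteq N_i$. Conversely, an edge of $N_i$ has an endpoint $j\neq i$, and so it lies in $N_{i\cap j}$.

(c) A path with both ends in $B=N_i\cap N_j$ lies in $B$. Indeed, let $z$ be an element of the path and let $v\notin\{i,z\}$. One of the two stretches from $z$ to an end avoids $v$, and that end is in $N_i$, so $z\sim_v i$. Hence $z\in N_i$, and likewise $z\in N_j$.

Since $\mg$ is connected, it follows that each class is connected. So is $\mt$, by (b). A cycle of $\mt$ through $B$ would join two distinct nodes of $B$ by a path made of edges of other classes, which we have just excluded. \qed

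\section{Exact inference: Proof of Claim \ref{cl:exact}}
\label{app:exact}

Cut the link between $i$ and $B$ in $\mt$, and call the side of $B$ a branch. Let $W_{B\to i}(x_i)$ be the product of the factors in the classes of this branch, summed over all their variables except $x_i$. The classes partition the edges, and disjoint branches share no summed variable. Hence, the functions $W$ satisfy \eqref{eq:nib} with equality in place of proportionality. By induction on the depth of the branch, $m^{(t)}_{B\to i}\propto W_{B\to i}$ as soon as $t$ reaches that depth. The same factorization gives
\begin{equation*}
\prod_{B\ni i}W_{B\to i}=Zp_i,\qquad
F_B\prod_{k\in B}\prod_{\substack{B'\ni k\\B'\neq B}}W_{B'\to k}=Zp_B,
\end{equation*}
which proves \eqref{eq:marg} and, therefore, \eqref{eq:U}.

Rescaling $m_{B\to i}$ rescales $Z_i$ and $d_i-1$ of the constants $Z_{B'}$ by the same amount, so it leaves the right-hand side of \eqref{eq:Z} unchanged. We may thus evaluate that side with $W$ in place of $m$. This gives $Z$ to the power $|\mb|+|\mv|-\sum_id_i$. The exponent is the number of vertices of the tree $\mt$ minus its number of links, that is, one.

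Lastly, at any $x$ with $p(x)>0$, the messages cancel in
\begin{equation*}
\prod_{B\in\mb}p_B\prod_{i\in\mv}p_i^{1-d_i}
=\frac{F_\mg}{\prod_BZ_B\prod_iZ_i^{1-d_i}}=p .
\end{equation*}
Averaging minus the logarithm gives \eqref{eq:S}. \qed

\section{Time complexity}
\label{app:compare}

\subsection{Proof of Claim \ref{cl:kcn}}

If $\mg$ is a class, both complexities equal $|X|^{|\mv|}$. Otherwise, there are at least two classes. Since $\mt$ is a tree, a largest class $B$ shares exactly one node $i$ with some other class $B'$. Then $N_i\supseteq B\cup B'$, so $|N_i|>|B|$. \qed

The gain is not offset by extra iterations, as noted in \cite{hack}. By Claim \ref{cl:classes}, $N_{i\smin j}$ consists of $i$ and the classes at $i$ other than $N_{i\cap j}$, and these meet only in $i$. The sum in \eqref{eq:kcn} thus factorizes over them, and induction gives $m^{(t)}_{i\to j}\propto\mu^{(t)}_{i\to N_{i\cap j}}$ for all $t$. Once the KCN messages have converged, so have the $\mu$, and these determine \eqref{eq:marg}--\eqref{eq:S} through sums over single classes.

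\subsection{Proof of Claim \ref{cl:opt}}

Let $e=(i,j)$ be an edge of $B$, and let $R$ be a region used, with positive weight, to average $-\log f_e$. We show that $R$ contains every node $k\in B\smin\{i,j\}$.

Since $e\in B\subseteq N_k$, some cycle passes through $e$ and $k$. Removing $e$ from it leaves a path $P$ from $i$ to $j$ through $k$. Choose the factors
\begin{equation*}
f_a=\begin{cases}
\delta & \text{if } a\in P,\\
1+\delta & \text{if } a=e,\\
1 & \text{otherwise.}
\end{cases}
\end{equation*}
The path forces $x_i=x_j$, so $U=-\log2$.

These factors do not change when the same permutation of $X$ is applied to all variables. By \eqref{eq:svbp}, every message therefore stays uniform, and $b_R\propto F_R$. The factors other than $f_e$ only take the values $0$ and $1$, so they contribute nothing to the inferred energy. Exactness thus requires $x_i=x_j$ with probability one under $b_R$.

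Suppose that $k\notin R$. Give one state to the nodes of $P$ before $k$, and a different state to all other nodes. This configuration has $F_R>0$ and $x_i\neq x_j$, a contradiction. \qed

\section{Weaker notions of exactness: Proof of Claim \ref{cl:weaker}}
\label{app:weaker}

Fix a class $B$ and an edge $e=(i,j)$ of $B$. We saw in Appendix \ref{app:compare} that each node of $B$ lies on a path from $i$ to $j$. It suffices, hence, to find a region that contains all such paths.

\subsection{Marginals}

Fix a non-constant $h:X\to\{1,2\}$. Given $A\subseteq\me$, put the factor $\delta$ on the edges of $A$ and $1$ on the others, and then multiply $f_e$ by $h(x_j)$. Let $K_\kappa(A)$ be the set of nodes reachable from $o(\kappa)$ along edges in both $A$ and $M_\kappa$. By \eqref{eq:svbp}, $m^{(t)}_\kappa\propto h^{n^{(t)}_\kappa(A)}$, where $n^{(0)}_\kappa=0$ and
\begin{equation*}
\begin{split}
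n^{(t+1)}_\kappa(A)={}&[\,e\in M_\kappa,\ j\in K_\kappa(A)\,]\\
&+\sum_{\lambda\in I(\kappa)}[\,o(\lambda)\in K_\kappa(A)\,]\,n^{(t)}_\lambda(A).
\end{split}
\end{equation*}
Brackets denote indicators. Every term is non-decreasing in $A$.

Suppose that no $M_\kappa$ with $o(\kappa)=i$ contains all paths from $i$ to $j$. We show by induction on $t$ that, if $o(\kappa)=i$ and $n^{(t)}_\kappa(\{e\})>0$, then $n^{(t)}_\kappa(P)<n^{(t)}_\kappa(\me)$ for one such path $P$:
\begin{itemize}
\item If $e\in M_\kappa$, take $P\not\subseteq M_\kappa$. The first bracket is $0$ for $P$ and $1$ for $\me$.
\item If $e\notin M_\kappa$, then $K_\kappa(\{e\})=\{i\}$, so some input $\lambda$ has $o(\lambda)=i$ and $n^{(t-1)}_\lambda(\{e\})>0$. Its bracket is $1$ for all $A$, so the path that works for $\lambda$ works for $\kappa$.
\end{itemize}

The estimate of $p_i$ is proportional to $h^{n^{(t)}(A)}$, with $n^{(t)}\equiv\sum_\kappa c_\kappa n^{(t)}_\kappa$. If $A$ joins $i$ to $j$, then $p_i\propto h$, so $n^{(t)}(A)\to1$. Non-negative integer combinations of the $c_\kappa$ take finitely many values in any bounded interval. Hence, for large $t$, we have $n^{(t)}(A)=1$ for all these $A$. But $n^{(t)}(\{e\})>0$ yields a path with $n^{(t)}(P)<n^{(t)}(\me)$, a contradiction. \qed

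This argument also shows optimality when all terms are counted. Each class at $i$ has its nodes in a region with output $i$. A region that contains the nodes of the classes $B_1,\dots,B_s$ at $i$ has at least $|X|\prod_l|X|^{|B_l|-1}\geq\sum_l|X|^{|B_l|}$ configurations. Computing every message once thus takes at least $\sum_B|B|\,|X|^{|B|}$ terms, which is exactly the count for \eqref{eq:nib}.

\subsection{Partition function}

We combine the alternating sums used in cluster expansions \cite{gelfand} with an elementary multivariate analog of the irreducibility of Tutte polynomials \cite{merino}.

Doubling $f_e$ changes $Z$ but no message, so some region contains $e$. This settles the case where $e$ lies on no cycle. Otherwise, let $D$ be the set of edges of the cycles through $e$. Take $f_a=1+y_a(|X|\delta-1)$ with $0\leq y_a<1$ for $a\in D$, and $f_a=1$ elsewhere. All messages stay uniform by symmetry.

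Now $Z$ is a polynomial of degree at most one in each $y_a$. Its coefficient of $y^A\equiv\prod_{a\in A}y_a$ vanishes if $A$ is a non-empty forest, as we see by summing over the variable at a leaf. It is positive if $A$ is empty. It is also positive if $A$ is a cycle, being a positive multiple of the trace of a power of the non-zero positive semidefinite matrix $|X|\delta-1$.

Write $Z=QQ'$, where $Q$ is the irreducible factor that involves $y_e$. The polynomials $Q$ and $Q'$ have disjoint sets of variables and non-zero constant terms. Let $C$ be a cycle through $e$, and let $C_1\ni e$ be the set of its edges whose variables occur in $Q$. Since $y^C$ occurs in $Z$, the monomial $y^{C_1}$ occurs in $Q$ and, hence, in $Z$. So $C_1$ is not a forest, that is, $C_1=C$. Thus, $Q$ involves every $y_a$ with $a\in D$.

For $A\subseteq D$, let $Z^{A}$ denote $Z$ with $y_a=0$ for $a\notin A$. If no region contained $D$, each term of $\log Z$ would be independent of some $y_a$, and so $\sum_{A\subseteq D}(-1)^{|A|}\log Z^{A}=0$. This gives the polynomial identity
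\begin{equation*}
\prod_{|A|\text{ even}}Z^{A}=\prod_{|A|\text{ odd}}Z^{A}.
\end{equation*}
However, $Q$ divides $Z^{D}$ and no other $Z^{A}$, since these are non-zero and miss a variable of $Q$. This contradicts unique factorization. \qed

\end{document}
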